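\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\vb}{\overline{v}}
\newcommand*{\gb}{\overline{g}}
\newcommand*{\gh}{\widehat{g}}
\newcommand*{\fl}{\underline{f}}

\title{Tight limits on the search costs that price signalling can overcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Heinsalu's (2018) duopoly, low prices signal quality, and pricing is competitive if the search cost is below the expected quality premium of the marginal buyer. This paper determines how far that condition can be relaxed when search costs and quality differences are small. It assumes a monotone hazard rate of valuations, a fine price grid and the Intuitive Criterion. For a fixed shape of tastes, trading prices converge to an explicit function of the ratio of search cost to quality difference. The limit is competitive exactly when the search cost is at most the expected premium of the highest-valuation consumer. If the shape of tastes may vary, then a competitive limit is attainable exactly when the search cost is of smaller order than the square root of the average premium. A version of the underlying lower bound on prices holds without refinement, for any number of firms with arbitrary independent types. The duopoly approaches this general bound as its cost difference shrinks.

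Keywords: Diamond paradox, price signalling, consumer search, taste for quality.

JEL classification: D82, D83, D43.
\end{abstract}

Some shoppers care much more about quality than others. When a high price reveals a poor product, the demanding ones look for another seller and the rest buy anyway. This paper asks how much concern for quality a market needs in order to escape the monopoly pricing of \cite{diamond1971}, and what price results when there is not enough.

The starting point is \cite{heinsalu2018}. Each of two firms privately knows whether it is good or bad, and a good firm has both higher quality and lower cost. Consumers see one price for free and pay to see the other. A good firm cuts its price to reveal itself, which gives the customers of a bad firm a reason to search. Competition for these customers drives prices to the bad type's cost, called the competitive price. The argument requires \emph{every} buyer at a bad firm to search. The search cost $s$ must therefore be below $\mu_0g(c_B)$, up to the monetary unit. Here $\mu_0$ is the probability of the good type, $c_B$ is the bad type's cost, and $g(v)$ is the premium that a consumer with valuation $v$ would pay for good quality.

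Three results describe what happens beyond this bound. All assume a nondecreasing hazard rate of valuations and a fine price grid. They are sharp when the search cost and the quality difference are small. The first two concern the duopoly and cover all equilibria that satisfy the Intuitive Criterion, including mixed and asymmetric ones.

First, scale down the premium and the search cost together. All prices at which trade occurs converge to one limit. This limit is competitive if and only if $s$ is at most $\mu_0$ times the \emph{highest} premium in the population. At greater search costs the limit rises according to an explicit formula. It reaches the low-cost firm's monopoly price at a finite ratio of search cost to quality difference (Theorem~\ref{thm:limit}).

Second, fix only the average premium $\gh$. Heinsalu's condition allows search costs of order $\gh$. If the taste for quality is concentrated among few consumers, then prices still converge to the competitive level under any search cost of smaller order than $\sqrt{\gh}$. No distribution of the premium does better. The lowest attainable markup is of order $s^2/\gh$, up to the monopoly level (Theorem~\ref{thm:root}).

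Third, richer markets do not improve on the duopoly. A lower bound on prices holds in every perfect Bayesian equilibrium, for any number of firms with independent types and any association between a firm's cost and its quality (Theorem~\ref{thm:lower}). For a fixed shape of tastes and a given mean quality, the duopoly with a small cost difference comes arbitrarily close to this bound (Proposition~\ref{prop:general}).

Two constraints lie behind these results. A bad firm with a substantial markup cannot afford to let even its most demanding customers search, so its price exceeds a good firm's by little. A good firm must price far enough below a bad one to deter imitation, and the required gap grows with the markup. Prices rise until the largest gap that prevents search equals the smallest gap that prevents imitation.

\subsubsection*{Literature}

The closest work is \cite{heinsalu2018}, later published as \cite{heinsalu2021}. Comparisons below refer to the 2018 version, which is the source of the duopoly and of the mechanism that lowers its prices. That paper remarks that larger search costs create captive consumers and mixed pricing, but does not derive the resulting price level. Lemmas~\ref{lem:floor} and~\ref{lem:top} below extend versions of its Lemmas 3 and 2 to arbitrary search costs. Price signalling by competing firms without search costs is studied by \cite{janssenroy2010} and \cite{heinsalu2019}.

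The lower bound is a quantitative form of the argument of \cite{diamond1971}, with the complication that raising a price may damage the belief about quality. \cite{reinganum1979} allows costs to differ, but not qualities. Prices in her model approach the monopoly price of the lowest-cost firm as search becomes cheap, which is the upper end of the price range found here.

In \cite{stahl1989}, a share $\Lambda$ of consumers who search for free holds markups to order $s/\Lambda$. The construction in Theorem~\ref{thm:root} borrows this logic, with demanding consumers in the role of the free searchers. Different premia work somewhat like the different search costs of \cite{rob1985} and \cite{stahl1996}, except that their effect depends on what prices reveal in equilibrium. Prices between cost and monopoly also arise from horizontal taste shocks \citep{wolinsky1986,andersonrenault1999}. In the present model all consumers rank qualities in the same way.

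Section~\ref{sec:model} describes the markets. Section~\ref{sec:eq} bounds prices from both sides and derives the two characterisations. Section~\ref{sec:robust} considers other markets and observable quality.

\section{Markets with hidden quality and costly search}
\label{sec:model}

Valuations $v\in[0,\vb]$ have cdf $F$ and a continuous density $f\geq\fl>0$. Write $Q:=1-F$, and assume that the hazard rate $H:=f/Q$ is nondecreasing. Revenue $PQ(P)$ then has a unique maximiser $P^m$, which solves $PH(P)=1$.

Consumer $v$ wants one unit and values a product of quality $q\in[0,1]$ at $v+qg(v)$. The \emph{premium} $g\geq0$ is strictly increasing and has Lipschitz constant $L$. Its maximum is $\gb:=g(\vb)$ and its average is $\gh:=\int g\,dF$. All players are risk neutral.

A \emph{market} has $n\geq2$ firms. Each privately observes its type, which consists of a marginal cost $c\geq0$ and a quality $q$. Types are independent across firms. Their distributions are arbitrary and may differ, except that each firm's mean quality is at most $\mu_0\in(0,1)$. Play proceeds in three stages.
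\begin{enumerate}
\item The firms simultaneously choose prices in $S_P:=\{0,m,\ldots,Nm\}$, where $Nm>\vb+\gb$.
\item Each firm has a unit mass of \emph{own} consumers, distributed according to $F$, who see its price for free.
\item A consumer may learn further prices one at a time, in any order, at cost $s>m$ each. She then buys at any price she knows or leaves with payoff zero, less the search costs paid.
\end{enumerate}
A consumer who pays to learn the price of firm $i$ is an \emph{arrival} at $i$.

\emph{The duopoly} is the market with two firms, each of type $G=(0,1)$ with probability $\mu_0$ and of type $B=(c_B,0)$ otherwise, where $0<c_B<P^m$. This is the game of \cite{heinsalu2018}, with his $h(v)=v+g(v)$, his $c_\ell=s$ and twice his mass of consumers. The hazard rate and Lipschitz conditions are added here.

\begin{defi}
An \emph{equilibrium} is a perfect Bayesian equilibrium in which the belief about a firm depends only on that firm's price. Indifferent consumers may break ties in any way. A price is \emph{used} if it is set with positive probability. It is a \emph{trading price} if in addition its expected demand is positive.
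\end{defi}

The expected quality of firm $i$ given price $P$ is called the belief and denoted $\mu_i(P)$. Consumer $v$ expects surplus $w_i(v):=v+\mu_i(P_i)g(v)-P_i$ from the firm's offer. Expected demand is $D_i(P)$, and the equilibrium profit of type $\theta$ is $\pi_{i\theta}$. Profits are nonnegative, because price $Nm$ sells nothing.

The Intuitive Criterion of \cite{chokreps1987} takes the following form. In it, the rival's strategy, the beliefs about the rival and the arrivals at $i$ are held at their equilibrium values.

\begin{defi}
\label{def:ic}
An equilibrium of the duopoly is \emph{intuitive} if there are no firm $i$, price $P$ and types $\theta\neq\theta'$ such that
\begin{enumerate}[(a)]
\item type $\theta'$ earns strictly less than $\pi_{i\theta'}$ at $P$, for every belief and every best response of the consumers to it, and
\item type $\theta$ earns strictly more than $\pi_{i\theta}$ at $P$, for every best response of consumers who are certain that the type is $\theta$.
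\end{enumerate}
\end{defi}

\section{Equilibrium}
\label{sec:eq}

The results bound all intuitive equilibria at once, so they need no description of the strategies. The first one ensures that there are equilibria to bound.

\begin{prop}
\label{prop:exist}
The duopoly has an intuitive equilibrium.
\end{prop}

Appendix~\ref{sec:exist} proves this by a fixed point argument, in which tie-breaking is determined as part of the equilibrium. All other proofs are in Appendix~\ref{sec:proofs}.

For the lower bound, write $e_c(p):=(p-c)H(p)$, which is the elasticity of demand with respect to the margin. For $0\leq c\leq p<P^m$ and $u\in(p,\vb]$, define
\begin{equation}
\label{Phi}
\Phi_c(p,u):=\mu_0g(u)+\mu_0g(p)\frac{e_c(p)}{1-e_c(p)}+\frac{n(p-c)Q(u)}{Q(p)[1-e_c(p)]}.
\end{equation}
The terms bound three gains from search for consumer $u$ when prices are near $p$. The first is better quality. The second is the discount that a firm would give to obtain a favourable belief. The third is the discount it would give to attract the consumers above $u$. The third term vanishes at $u=\vb$.

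\begin{thm}
\label{thm:lower}
Consider either
\begin{enumerate}[(i)]
\item any equilibrium of any market, with $c:=0$, or
\item any intuitive equilibrium of the duopoly, with $c:=c_B$.
\end{enumerate}
If $p\in[c,P^m)$ and $\Phi_c(p,u)+2m<s$ for some $u\in(p,\vb]$, then every used price exceeds $p-s/\mu_0$.
\end{thm}

If the three gains do not cover the search cost, then consumers up to $u$ would accept a price above $p$ even from a firm they believe to be of the lowest quality. Prices far below $p$ are then unprofitable. For search costs too small for Theorem~\ref{thm:lower} to apply, the next lemma keeps prices from falling much below the competitive level.

\begin{lemma}
\label{lem:floor}
Every price used in an intuitive equilibrium is at least $c_B-2\gb-m$.
\end{lemma}

The upper bound starts from partial separation of the types. Define
\[
\delta:=\frac{(1-\mu_0)g(c_B/2)}{1+L},\qquad m^*:=\frac{c_B\fl\,\delta}{3}.
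\]

\begin{lemma}
\label{lem:top}
Let $\gb\leq c_B/2$ and $m<m^*$. In an intuitive equilibrium with $\pi_{iB}>0$, the highest price used by firm $i$ is used by $B$ and not by $G$.
\end{lemma}

A firm at the highest price in the market thus has no reputation to lose by cutting it. If many of its customers search, then a small cut wins many of them back, so its markup must be low. If few search, then the gains from search must be small. The next lemma makes this precise. Let $t$ be the smallest multiple of $m$ strictly above $\gb+2s/\mu_0$.

\begin{lemma}
\label{lem:upper}
Let $\gb\leq c_B/2$ and $m<m^*$. Let $\rho$ be the highest trading price of an intuitive equilibrium, and suppose that $y:=\rho-t$ exceeds $c_B+4t/\mu_0$. Put $\lambda:=\frac{4t}{\mu_0(y-c_B)}<1$ and $p:=\min\{y,P^m\}$. Then
\begin{equation}
\label{upper}
\mu_0g\big(Q^{-1}(\lambda)\big)+\mu_0g(p)\frac{e_{c_B}(p)}{1+\lambda-e_{c_B}(p)}\leq s.
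\end{equation}
If moreover $y>P^m+\gb$, then $\fl\,(y-P^m)^2\leq6t+2\lambda\vb$.
\end{lemma}

Suppose a share $\Lambda>0$ of consumers have $\mu_0g(v)>s$. Then (\ref{upper}) forces $\lambda\geq\Lambda$. So whenever $\gb\leq c_B/2$ and $m<m^*$, every trading price $P$ of an intuitive equilibrium satisfies
\begin{equation}
\label{share}
P\leq c_B+\frac{5t}{\mu_0\Lambda}.
\end{equation}

For small $\lambda$, the left side of (\ref{upper}) is close to $\Phi_{c_B}(p,\vb)$, so the upper and lower bounds meet. To state the result, fix a strictly increasing Lipschitz function $\gamma\geq0$, the \emph{shape} of tastes, and let $g=\epsilon\gamma$. Define
\[
\varphi_c(p):=\mu_0\gamma(\vb)+\mu_0\gamma(p)\frac{e_c(p)}{1-e_c(p)},\qquad
p_c(k):=\sup\{p\in[c,P^m):\varphi_c(p)\leq k\},
\]
with $p_c(k):=c$ if the set is empty. The function $\varphi_c$ is continuous and strictly increasing. For $c>0$ it is also finite at $P^m$.

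\begin{thm}
\label{thm:limit}
Fix $F$, $\gamma$, $\mu_0$ and $c_B$. There exist $K,\epsilon_0>0$ such that if $g=\epsilon\gamma$, $\epsilon\leq\epsilon_0$ and $m\leq\epsilon^2$, then every trading price $P$ of every intuitive equilibrium of the duopoly satisfies
\[
\big|P-p_{c_B}(s/\epsilon)\big|\leq K\sqrt{\epsilon+s}.
\]
In particular, as $\epsilon\to0$ with $s/\epsilon\to k<\infty$, trading prices converge to
\begin{enumerate}[(a)]
\item the competitive price $c_B$ if $k\leq\mu_0\gamma(\vb)$,
\item the unique $p\in(c_B,P^m)$ with $\varphi_{c_B}(p)=k$ if $\mu_0\gamma(\vb)<k<\varphi_{c_B}(P^m)$,
\item the monopoly price $P^m$ if $k\geq\varphi_{c_B}(P^m)$.
\end{enumerate}
\end{thm}

For an example, let $v$ be uniform on $[0,1]$, with $g(v)=\epsilon v$ and $c_B=0.1$. The condition of \cite{heinsalu2018} becomes $k/\mu_0\leq0.1$. The limit price stays at $0.1$ up to $k/\mu_0=1$, so a tenfold search cost is harmless. After that it solves
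\[
\frac{k}{\mu_0}=1+\frac{p(p-0.1)}{1.1-2p}.
\]
A further increase of 12 percent in the search cost triples the price to $0.3$. From $k/\mu_0=3$ onwards, the price is $P^m=0.5$.

The threshold in Theorem~\ref{thm:limit} depends on tastes only through the highest premium. This suggests concentrating a given average premium on a small group. The group cannot be too small, or the firms would let it go. The next theorem resolves the trade-off up to constant factors.

\begin{thm}
\label{thm:root}
Consider the duopoly with $s\leq\mu_0c_B/4$, and let $0<\gh\leq sQ(P^m)/2$.
\begin{enumerate}[(a)]
\item For every premium with average $\gh$ and every $m\leq s/8$, every price used in an intuitive equilibrium is at least
\[
\min\left\{P^m,\;c_B+\frac{c_Bf(P^m)}{24\mu_0}\cdot\frac{s^2}{\gh}\right\}-\frac{s}{\mu_0}.
\]
\item The premium $g(v)=\frac{2s}{\mu_0}F(v)^{\nu}$ with $\nu:=\frac{2s}{\mu_0\gh}-1$ has average $\gh$. For this premium and every $m<\min\{s,m^*\}$, every trading price of an intuitive equilibrium is at most
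\[
c_B+\frac{100}{\mu_0^3}\cdot\frac{s^2}{\gh}.
\]
\end{enumerate}
\end{thm}

As $s\to0$ in this range, tastes can therefore be chosen to make trading prices converge to $c_B$ if and only if $s/\sqrt{\gh}\to0$. By comparison, $s\leq\mu_0g(c_B)$ implies $s\leq\mu_0\gh/Q(c_B)$. The square has a simple source. A consumer needs a premium of order $s$ to search, and the share of such consumers must be large relative to $s$ to discipline prices.

\section{Robustness}
\label{sec:robust}

One might hope to lower prices further by adding firms or types, by changing the association between cost and quality, or by selecting another equilibrium. Theorem~\ref{thm:lower}(i) covers all these changes.

\begin{prop}
\label{prop:general}
\begin{enumerate}[(a)]
\item Fix $F$, $\gamma$ and $\mu_0$. Let $g=\epsilon\gamma$, $m\leq\epsilon^2$, $\epsilon\to0$ and $s/\epsilon\to k<\infty$. Along any sequence of markets and equilibria, the limit inferior of the lowest used price is at least $p_0(k)$. The bound is tight, because the duopoly's limit price $p_{c_B}(k)$ tends to $p_0(k)$ as $c_B\to0$.
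\item Consider any market with $s\leq P^m$, $m\leq s/8$ and $\gh\leq sQ(P^m)/2$. If $p\in[0,P^m)$ satisfies
\[
\frac{p}{Q(p)-pf(p)}\leq\frac{s^2}{12n\mu_0\gh},
\]
then every price used in any equilibrium exceeds $p-s/\mu_0$.
\end{enumerate}
\end{prop}

By part (a), two firms with two types and a small cost difference achieve almost the lowest limit price possible at a given mean quality. The number of firms in the competing markets may even grow along the sequence. By part (b), for a fixed number of firms, prices are asymptotically at least $P^m$ whenever $s\to0$ and $s/\sqrt{\gh}\to\infty$.

Some restrictions remain. The proofs use independent types and a free first price. The upper bounds concern the duopoly only and rely on the Intuitive Criterion. They give convergence to $c_B$, whereas \cite{heinsalu2018} identifies exact prices in his smaller parameter range. The constants in Theorem~\ref{thm:root} and the rate in Theorem~\ref{thm:limit} are not claimed to be optimal.

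\subsection{Comparison to observable quality}

Suppose a consumer who sees a firm's price also sees its type. Proposition 5 of \cite{heinsalu2018} bounds the good type's price from below in this case, but the bound tends to $c_B$ as the quality difference vanishes. The following bound tends to the monopoly price.

\begin{prop}
\label{prop:observe}
In the duopoly with observable types, if $s-m>\mu_0(1-\mu_0)[\gb-g(0)]$, then every price used in any equilibrium is at least $P^m-\gb-m$.
\end{prop}

In the setting of Theorem~\ref{thm:limit}, take $\mu_0(1-\mu_0)[\gamma(\vb)-\gamma(0)]<k\leq\mu_0\gamma(\vb)$. This interval is never empty. Throughout it, making quality observable raises the limit price from the competitive level to at least the monopoly level.

\section{Conclusion}

Price signalling lowers prices under much larger search costs than those at which every customer of a bad firm searches. In the duopoly with small frictions, the threshold is set by the most demanding consumers. With suitably concentrated tastes it extends to the square root of the average premium, and no further. For a fixed shape of tastes, the price above the threshold balances the prevention of search against the prevention of imitation. Additional firms and types cannot bring the limit price below what duopolies with small cost differences approach.

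\appendix
\section{Existence of an intuitive equilibrium}
\label{sec:exist}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
The belief at an unused price will be put on the type that needs less demand to gain from it, as in \cite{bankssobel1987}.

A \emph{plan} specifies a consumer's action after every price or pair of prices. There are finitely many plans. Consider the compact convex set of triples $(\sigma,\mu,\xi)$ of the following kind. The firms' strategies are $\sigma_{i\theta}$, with $B$ restricted to prices $P\geq c_B$. The beliefs are $\mu_i:S_P\to[0,1]$, with $\mu_i(P)=1$ for $P<c_B$. The distribution of plans among the own consumers of $i$ is $\xi_i$.

Demand $D_i(P)$ is continuous in the triple, and so is the maximal profit $\pi_{i\theta}$ over the prices allowed to $\theta$. Define
\begin{align*}
C_i(P)&:=P\pi_{iB}-(P-c_B)\pi_{iG},\\
T_i(P)&:=\mu_0\sigma_{iG}(P)[1-\mu_i(P)]-(1-\mu_0)\sigma_{iB}(P)\mu_i(P)+C_i(P).
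\end{align*}
Map $(\sigma,\mu,\xi)$ to the set of $(\sigma',\mu',\xi')$ with three properties. Each $\sigma'_{i\theta}$ maximises profit given $D_i$. For $P\geq c_B$, the belief $\mu'_i(P)$ maximises $\mu'_i(P)T_i(P)$. Finally, $\xi'_i=\int\xi'_i(v)\,dF(v)$, where $\xi'_i(v)$ is a measurable choice of lotteries over the plans that are sequentially rational for $v$ given $(\sigma,\mu)$.

The values of this map are nonempty and convex. The set of sequentially rational plans has a closed graph in $(v,\sigma,\mu)$. Integrating a uniformly bounded correspondence into a Euclidean space preserves a closed graph in the parameters \citep{aumann1976}. Kakutani's theorem therefore gives a fixed point. At it, all players best respond. The restriction on $B$ does not bind, because prices below $c_B$ earn at most zero.

Bayes' rule holds at the fixed point. This is clear for $P<c_B$, so let $P\geq c_B$. If $G$ uses $P$, then $C_i(P)=P[\pi_{iB}-(P-c_B)D_i(P)]\geq0$. If $B$ uses $P$, then $C_i(P)=(P-c_B)[PD_i(P)-\pi_{iG}]\leq0$. Suppose $\mu_i(P)$ is below the Bayesian posterior at a used price. Then $G$ uses $P$, so $T_i(P)>0$ and $\mu_i(P)=1$, a contradiction. If it is above the posterior, then $B$ uses $P$, so $T_i(P)<0$ and $\mu_i(P)=0$, again a contradiction.

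Suppose $i,P,\theta,\theta'$ satisfy Definition~\ref{def:ic}(a),(b). The belief at $P$ is not certainty of $\theta$, since $\theta$ would then earn more than $\pi_{i\theta}$. Type $\theta'$ does not use $P$, so by Bayes' rule neither does $\theta$. Hence $T_i(P)=C_i(P)$. Let $D$ be a demand at $P$ under certainty of $\theta$.

If $\theta=G$, then $P\geq c_B$, because $\mu_i(P)\neq1$. Thus $P\pi_{iB}>P(P-c_B)D\geq(P-c_B)\pi_{iG}$, which gives $\mu_i(P)=1$. If $\theta=B$, then $P>c_B$ and $P\pi_{iB}<P(P-c_B)D<(P-c_B)\pi_{iG}$, which gives $\mu_i(P)=0$. In both cases the belief is certainty of $\theta$, a contradiction.
\end{proof}

\section{Proofs of the price bounds}
\label{sec:proofs}

Let $a_i$ be the expected mass of arrivals at firm $i$. It does not depend on the price that $i$ actually sets. For $P\leq\vb$, let $x(P,\mu):=\min\{v\geq0:v+\mu g(v)\geq P\}$ be the lowest valuation willing to pay $P$ at belief $\mu$. Then $P-\mu g(P)\leq x(P,\mu)\leq P$. Also,
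\begin{equation}
\label{mono}
PQ(x(P,1))\text{ strictly increases in $P$ on }[0,P^m].
\end{equation}
To see this, take $0<P<P'\leq P^m$ with corresponding $x,x'$. Since $x\leq P$ and $x'-x\leq P'-P$, we have $\ln\frac{Q(x)}{Q(x')}=\int_x^{x'}H\leq\int_P^{P'}H<\ln\frac{P'}{P}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $e:=e_c(p)<1$, $A_1:=g(p)\frac{e}{1-e}$ and $A_2:=\frac{n(p-c)Q(u)}{Q(p)(1-e)}$, so that $\Phi_c(p,u)=\mu_0g(u)+\mu_0A_1+A_2$. Let $r_j$ solve
\[
\E\big[(r_j-P_j+\mu_j(P_j)g(u))^+\big]=s,
\]
and let $r:=\min_jr_j$. Bayes' rule gives $\E\mu_j(P_j)\leq\mu_0$. Together with $s>\mu_0g(u)$, this implies $r>0$.

\emph{Step 1: demand below $r$.} Put $z(v):=v-r+(g(v)-g(u))^+$. For every firm $j$, we have $w_j(v)-z(v)\leq r-P_j+\mu_j(P_j)g(u)$. Suppose the best option of consumer $v$ so far, including leaving, is strictly above $z(v)$. By independence, each further price improves her best option by strictly less than $s$ in expectation, so she stops searching.

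An arrival at $i$ therefore has no earlier option above $z(v)$, and she buys from $i$ if $w_i(v)>z(v)$. An own consumer buys if $w_i(v)>\max\{0,z(v)\}$. At a price $P<r$, the inequality $w_i(v)>z(v)$ holds for all $v\leq u$ at every belief, and for all $v$ at belief $1$. The consumers above $u$ have total mass $nQ(u)$. So if $P<\min\{r,u\}$, then any demand $D$ arising from best responses to belief $\mu$ is positive and satisfies
\begin{equation}
\label{sandwich}
Q(P)+a_i-nQ(u)\leq D\leq Q(x(P,\mu))+a_i,
\end{equation}
with equality on the right if $\mu=1$.

\emph{Step 2: discounts are small.} Let $y\in S_P$ satisfy $y<r$ and $y\leq p$. The claim is that each price $P$ used by a firm $i$, with its belief $\mu$, satisfies
\begin{equation}
\label{discount}
y-P\leq m+\mu A_1+A_2.
\end{equation}
This is trivial unless $P+m<y$. In that case we first find $P'\in\{P,P+m\}$ with $P'\geq c$ and
\begin{equation}
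\label{star}
(P'-c)Q(x(P',\mu))\geq(y-c)[Q(y)-nQ(u)].
\end{equation}

Suppose a type with cost $c'$ chooses $P$. Demand at $P$ is positive, so $P\geq c'$. The type does not prefer $y$, so (\ref{sandwich}) gives
\[
(P-c')[Q(x(P,\mu))+a_i]\geq(y-c')[Q(y)+a_i-nQ(u)].
\]
Since $P\leq y$, the inequality survives deleting $a_i$ from both sides. Since $Q(x(P,\mu))\geq Q(y)$, it then survives replacing $c'$ by any $c\leq c'$. This proves (\ref{star}) with $P'=P$ in case (i), and also in case (ii) if $B$ uses $P$.

In the remaining case only $G$ uses $P$, so $\mu=1$. Put $P':=P+m$. By (\ref{mono}) and (\ref{sandwich}), type $G$ strictly gains from $P'$ at belief $1$. The equilibrium is intuitive, so some belief and best response at $P'$ give a demand $D$ with $(P'-c_B)D\geq\pi_{iB}\geq0$. As $D>0$, we get $P'\geq c_B$. Then
\[
(P'-c_B)[Q(x(P',1))+a_i]\geq\pi_{iB}\geq(y-c_B)[Q(y)+a_i-nQ(u)],
\]
and deleting $a_i$ gives (\ref{star}).

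Now put $x:=x(P',\mu)\leq y$. The monotone hazard rate implies $Q(y)/Q(x)\geq1-H(y)(y-x)$. Dividing (\ref{star}) by $Q(x)$ yields
\begin{align*}
y-P'&\leq(y-c)H(y)(y-x)+\frac{n(y-c)Q(u)}{Q(y)}\\
&\leq e\,[y-P'+\mu g(p)]+\frac{n(p-c)Q(u)}{Q(p)}.
\end{align*}
Rearranging proves (\ref{discount}).

\emph{Step 3: conclusion.} Suppose $r\leq p$, and let $y$ be the largest grid price strictly below $r$. For a firm with $r_j=r$, (\ref{discount}) gives
\[
s\leq\E[(r-P_j)^+]+\mu_0g(u)\leq2m+\mu_0A_1+A_2+\mu_0g(u)<s.
\]
Hence $r>p$, and (\ref{discount}) applies to the largest grid price $y\leq p$. Every used price then satisfies $p-P\leq2m+A_1+A_2<s/\mu_0$.
\end{proof}

The next three proofs concern the duopoly, with firms $i\neq j$. Define the reservation value $z_j(v)$ by $\E[(w_j(v)-z_j(v))^+]=s$, as in \cite{weitzman1979}. An own consumer of $i$ searches if $\max\{0,w_i(v)\}<z_j(v)$, and does not if the reverse strict inequality holds. For each realisation of $P_j$, put
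\[
o_i(v):=\min\{z_j(v),w_j(v)\}.
\]
Describing final purchases by this minimum follows \cite{kleinberg2016}, \cite{armstrong2017} and \cite{choi2018}. Three facts follow directly from the definitions.
\begin{enumerate}[(F1)]
\item The function $o_i(v)-v$ is continuous and nondecreasing, and varies by at most $\gb$. This is because $w_j(v)-v$ has these properties for each $P_j$, and hence so does $z_j(v)-v$.
\item An own consumer buys from $i$ if $w_i(v)>\max\{0,o_i(v)\}$. An arrival buys from $i$ if $w_i(v)>\max\{0,w_j(v)\}$. Under the reverse strict inequalities they do not. In particular, every buyer at $i$ has $w_i(v)\geq\max\{0,o_i(v)\}$.
\item A firm that switches to an offer strictly better for every $v$ keeps all its buyers.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
Suppose type $B$ of firm $j$ uses $P<c_B-\gb$. Its demand at $P$ must be zero. Its own consumers with $v>c_B$ have positive surplus at $P$, so they buy from $i$ at every price that $i$ uses. Each such price thus has positive demand and is at most $P+\gb<c_B$. Type $B$ of firm $i$ then makes a loss. Hence bad types use only prices of at least $c_B-\gb$.

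Let $P$ be the lowest used price, set by firm $i$, and suppose $P':=P+m<c_B-2\gb$. Only $G$ uses $P$. No used offer gives consumer $v$ more than $v+g(v)-P$, so both reservation values are at most $v+g(v)-P-s$. Since $m<s$, at belief $1$ and either price $P$ or $P'$, all arrivals buy and no own consumer searches. Demand is $Q(x(\cdot,1))+a_i$, so by (\ref{mono}), type $G$ strictly gains from $P'$ at belief $1$.

At any belief, the own consumers with $v>P'$ buy at $P'$ when $j$ is bad, because then $v-P'>v-c_B+2\gb\geq w_j(v)$. So $B$ makes a loss at $P'$, and the equilibrium is not intuitive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
Let $G$ use $P_G$ and $B$ use $P_B$. Adding their incentive constraints gives $D_i(P_G)\geq D_i(P_B)$. Since $\pi_{iB}>0$, the constraint of $B$ then gives $P_G\leq P_B$. So $B$ uses the firm's highest price $\rho_i$, and $\rho_i>c_B$. Suppose $G$ uses it too. Then $B$ uses no other price, so $\mu_i(\rho_i)\leq\mu_0$. Also $\pi_{iG}=\pi_{iB}+c_BD$, where $D:=D_i(\rho_i)>0$.

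Let $\overline D(P)$ be the expected mass of own consumers and arrivals who satisfy their inequality in (F2) weakly at price $P$ and belief $1$. This function is nonincreasing and bounds every possible demand at $P$ from above. Every demand at $P-m$ under belief $1$ is at least $\overline D(P)$.

Fix a realisation of $P_j$ at which $i$ makes sales at $\rho_i$. Such realisations have probability at least $D/2$. Let $v_0$ be the lowest valuation with $w_i(v_0)\geq\max\{0,o_i(v_0)\}$. Then $v_0\geq\rho_i-\gb>c_B/2\geq\delta$. No consumer $v\in(v_0-\delta,v_0)$ buys from $i$, but each has
\[
v+g(v)-\rho_i>v_0+g(v_0)-(1+L)\delta-\rho_i\geq w_i(v_0)\geq\max\{0,o_i(v)\}.
\]
These own consumers have mass at least $\kappa:=\fl\,\delta$, and $\kappa\leq1$. Hence $\overline D(\rho_i)\geq(1+\kappa/2)D$.

Let $P'$ be the lowest grid price with $(P'-c_B)\overline D(P')\geq\pi_{iB}$, so that $c_B<P'\leq\rho_i$. At $P'-m$, type $B$ earns strictly less than $\pi_{iB}$ under every belief. Under belief $1$, type $G$ earns at least
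\[
(P'-m)\overline D(P')\geq\pi_{iB}+(c_B-m)(1+\kappa/2)D>\pi_{iB}+c_BD=\pi_{iG}.
\]
The strict inequality uses $m<c_B\kappa/3$ and $(1-\kappa/3)(1+\kappa/2)\geq1$. So the equilibrium is not intuitive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
By hypothesis, $c_B+5t<\rho\leq\vb+\gb$. In particular $c_B+m<\vb$.

\emph{Step 1: both bad types earn positive profit.} Suppose $\pi_{i B}=0$. Then $j$ uses no price above $c_B+m+\gb$, since otherwise $i$ would make sales at the first grid price above $c_B$. Because $z_j(v)\geq\E w_j(v)-s$, we get $o_i(v)\geq v-c_B-m-\gb-s$. So $i$ sells nothing at prices above $c_B+m+2\gb+s$. Hence $\rho\leq c_B+2t$, a contradiction.

A good type can imitate a bad one, so all types earn positive profit and all used prices are trading prices. By Lemma~\ref{lem:top}, each firm's highest price $\rho_i$ has belief $0$. Also $\rho=\max_i\rho_i$ and $Q(\rho)>0$.

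\emph{Step 2: the rival's prices are close to $\rho$.} Put $d_j:=\rho-\E P_j\geq0$ for each firm. If $\rho_i=\rho$, then an own consumer $v\geq\rho$ who sees $\rho$ at $i$ expects search to improve her surplus by
\[
\Gamma(v):=\E[(w_j(v)-v+\rho)^+]=d_j+\mu_0g(v).
\]
The claim is that the firms can be labelled so that $\rho_i=\rho$ and $d_j\leq s$. Take $\rho_i=\rho$ and suppose $d_j>s$. All own consumers $v\geq\rho$ search, so $i$ sells at $\rho$ only when $P_j=\rho$. Thus $\rho_j=\rho$. If $d_i\leq s$, then exchange the labels.

Otherwise, each firm sells at $\rho$ only in a tie, and in a tie all consumers $v\geq\rho$ know both prices. One of the firms sells at most $Q(\rho)$ in a tie, and would sell at least $2Q(\rho)$ in that event by charging $\rho-m$. Optimality for its bad type gives $2(\rho-m-c_B)\leq\rho-c_B$. Then $\rho\leq c_B+2m$, a contradiction.

Fix such labels. Let $W$ be the event that $j$ is good and $P_j\geq\rho-2s/\mu_0$. Markov's inequality applied to $\rho-P_j$ gives $\Pr(W)\geq\mu_0/2$.

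\emph{Step 3: few consumers search.} Let $\lambda_0Q(\rho)$ be the mass of own consumers $v\geq\rho$ who search after seeing $\rho$ at $i$. On $W$ they buy from $j$, because $P_j<\rho$ by Lemma~\ref{lem:top}. If $i$ charged $y$, then on $W$ they would buy from $i$ at any belief, because $v-y>v+\gb-P_j$. By (F3),
\[
D_i(y)\geq D_i(\rho)+\mu_0\lambda_0Q(\rho)/2.
\]
Type $B$ does not prefer $y$ to $\rho$, so $(y-c_B)\mu_0\lambda_0Q(\rho)/2\leq tD_i(\rho)\leq2tQ(\rho)$. Thus $\lambda_0\leq\lambda<1$.

Define $u_0\in(\rho,\vb]$ by $Q(u_0)=\lambda_0Q(\rho)$. The function $\Gamma$ is continuous and strictly increasing, so $\Gamma(u_0)\leq s$. Since $u_0\geq Q^{-1}(\lambda)$,
\begin{equation}
\label{nosearch}
d_j+\mu_0g\big(Q^{-1}(\lambda)\big)\leq s.
\end{equation}
At any used price of $i$, an own consumer $v<u_0$ has an option worth at least $v-\rho$. Her gain from search is then at most $\Gamma(v)<s$. So for every realisation of $P_i$, the arrivals at $j$ have mass at most $\lambda Q(\rho)$.

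\emph{Step 4: imitation is unprofitable.} Let $j$ use $P\in[\rho-2s/\mu_0,\rho_j)$ with belief $\mu$, and put $x:=x(P,\mu)$. Then $x\geq P-\gb>y\geq p$ and $x+\mu g(x)=P$. Let $\alpha$ be the probability, over $P_i$, that $o_j(\rho_j)\leq0$.

Outside this event, $j$ sells nothing at $\rho_j$, by (F1) and (F2). Hence $0<D_j(\rho_j)\leq\alpha(1+\lambda)Q(\rho_j)$. On the event, its own consumers in $(x,\rho_j)$ buy at $P$ but not at $\rho_j$. By (F3), $D_j(P)\geq D_j(\rho_j)+\alpha[Q(x)-Q(\rho_j)]$. Type $B$ does not prefer $P$ to $\rho_j$, so
\[
(P-c_B)[Q(x)-Q(\rho_j)]\leq(\rho_j-P)(1+\lambda)Q(\rho_j).
\]
On the other hand,
\[
Q(x)-Q(\rho_j)=\int_x^{\rho_j}HQ\geq H(p)Q(\rho_j)[\rho_j-P+\mu g(p)].
\]
Combining these with $P\geq p$ gives
\[
\rho-P\geq\rho_j-P\geq\mu J,\qquad J:=g(p)\frac{e_{c_B}(p)}{1+\lambda-e_{c_B}(p)}.
\]
The other prices that $j$ uses are $\rho_j$, where the belief is $0$, and those below $\rho-2s/\mu_0$. So $\rho-P_j\geq\mu_j(P_j)\min\{J,2s/\mu_0\}$ at every used price. Taking expectations, $d_j\geq\min\{\mu_0J,2s\}$. Since $d_j\leq s$, we have $d_j\geq\mu_0J$, and (\ref{nosearch}) gives (\ref{upper}).

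\emph{Step 5: prices above $P^m$.} Suppose $y>P^m+\gb$. Since $\Pr(W)>0$, type $G$ of firm $j$ uses some $P>y+\gb>P^m+2\gb$. Let $\alpha'>0$ be the probability, over $P_i$, that $j$ makes sales at $P$. Buyers at $P$ have $v>y$, so $\pi_{jG}\leq\alpha'\rho(1+\lambda)Q(y)$.

When $j$ makes sales at $P$, (F1) and (F2) imply $o_j(v)-v\leq2\gb-P<-P^m$ for all $v$. The largest grid price $P'\leq P^m$ would then sell to all own consumers above $P'$, at any belief. Hence
\[
P^mQ(P^m)-m\leq P'Q(P')\leq(y+t)(1+\lambda)Q(y)\leq yQ(y)+2t+\lambda\vb.
\]
For $b\geq P^m$, the derivative of $bQ(b)$ is $-f(b)[b-1/H(b)]\leq-\fl\,(b-P^m)$. Integrating and using $m\leq t$ gives $\fl\,(y-P^m)^2/2\leq3t+\lambda\vb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Write $\varphi:=\varphi_{c_B}$, $e:=e_{c_B}$, $k:=s/\epsilon$ and $p^*:=p_{c_B}(k)$. Constants in $O(\cdot)$ depend only on $F,\gamma,\mu_0,c_B$. The number $m^*$ is of order $\epsilon$, so for small $\epsilon_0$ we have $\gb\leq c_B/2$ and $m<m^*$. Trading prices lie in $[0,\vb+\gb]$, so we may assume $\epsilon+s\leq1$. Note that $t=O(\epsilon+s)$.

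On $[c_B,P^m]$ we have $1-e\geq c_B/P^m$. Moreover, $\varphi(p)-\varphi(p')\geq\beta(p-p')$ for $p\geq p'$ in this interval, where $\beta:=\mu_0\gamma(c_B)H(c_B)>0$.

For the lower bound, put $\tilde p:=p^*-3\epsilon/\beta$. If $\tilde p\geq c_B$, then $\varphi(p^*)\leq k$, so
\[
\Phi_{c_B}(\tilde p,\vb)+2m=\epsilon\varphi(\tilde p)+2m\leq s-3\epsilon^2+2\epsilon^2<s.
\]
By Theorem~\ref{thm:lower}, used prices exceed $\tilde p-s/\mu_0$. If $\tilde p<c_B$, then by Lemma~\ref{lem:floor} they exceed $\tilde p-2\gb-m$. In both cases they are at least $p^*-O(\epsilon+s)$.

For the upper bound, use the notation of Lemma~\ref{lem:upper}. If $y\leq c_B+4t/\mu_0$, then $\rho\leq p^*+O(t)$. Otherwise (\ref{upper}) holds. We have $\vb-Q^{-1}(\lambda)\leq\lambda/\fl$ and
\[
\frac{e}{1+\lambda-e}\geq\frac{e}{1-e}-\frac{\lambda}{(1-e)^2}.
\]
Since $\gamma$ is Lipschitz, dividing (\ref{upper}) by $\epsilon$ gives $\varphi(p)\leq k+O(\lambda)$. If $p>p^*$, then $p^*<P^m$, so $\varphi(p^*)\geq k$. Using $y-c_B\geq p-p^*$, we get
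\[
\beta(p-p^*)\leq O(\lambda)\leq O(t)/(p-p^*).
\]
Therefore $p\leq p^*+O(\sqrt t)$. If $y>p$, then $y>P^m$ and $\lambda=O(t)$, so the last claim of Lemma~\ref{lem:upper} gives $y-p\leq\gb+O(\sqrt t)$. Thus $\rho=y+t\leq p^*+O(\sqrt{\epsilon+s})$.

Parts (a)--(c) follow, because $p_{c_B}(\cdot)$ is continuous and $\varphi(c_B)=\mu_0\gamma(\vb)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
(a) The first part of the argument applies in both cases of Theorem~\ref{thm:lower}, and needs only $s\leq P^m$, $m\leq s/8$ and $\gh\leq sQ(P^m)/2$. Let $p\in[c,P^m)$ satisfy
\begin{equation}
\label{rootcond}
\frac{p-c}{Q(p)[1-e_c(p)]}\leq\frac{s^2}{12n\mu_0\gh}.
\end{equation}
Choose $u$ with $Q(u)=2\mu_0\gh/s<Q(P^m)$, so that $u>p$. Since $g$ is increasing, $g(v)Q(v)\leq\gh$ for all $v$. Thus $\mu_0g(u)\leq s/2$ and $g(p)f(p)\leq\gh H(p)\leq\gh/P^m\leq\gh/s$. It follows that
\begin{align*}
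\Phi_c(p,u)&=\mu_0g(u)+\frac{(p-c)[\mu_0g(p)f(p)+nQ(u)]}{Q(p)[1-e_c(p)]}\\
&\leq\frac s2+\frac{(1+2n)s}{12n}<\frac{3s}{4}\leq s-2m.
\end{align*}
By Theorem~\ref{thm:lower}, used prices exceed $p-s/\mu_0$.

In the duopoly, $n=2$ and $Q(p)[1-e_{c_B}(p)]\geq Q(P^m)c_B/P^m=c_Bf(P^m)$. So (\ref{rootcond}) holds for every $p\geq c_B$ below the minimum in the statement. Let $p$ increase to that minimum.

(b) We have $\nu\geq1$, so $g$ is strictly increasing and Lipschitz. Its average is $\frac{2s}{\mu_0(\nu+1)}=\gh$. Also $\gb=2s/\mu_0\leq c_B/2$ and $t\leq5s/\mu_0$. The share of consumers with $\mu_0g(v)>s$ is
\[
\Lambda=1-2^{-1/\nu}\geq\frac{1}{2\nu}\geq\frac{\mu_0\gh}{4s}.
\]
Substituting into (\ref{share}) gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
(a) If $0\leq p<p_0(k)$, then $\varphi_0(p)<k$. So eventually $\Phi_0(p,\vb)+2m=\epsilon\varphi_0(p)+2m<s$, whatever $n$ is. Theorem~\ref{thm:lower}(i) gives the lower bound.

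Because $\varphi_c\leq\varphi_0$ on $[c,P^m)$, we have $p_c(k)\geq p_0(k)$. Also $p_0(k)<P^m$, since $\varphi_0$ is unbounded. For any $p\in(p_0(k),P^m)$ we have $\varphi_0(p)>k$. For small $c$ this implies $\varphi_c(p)>k$ and thus $p_c(k)\leq p$. Hence $p_c(k)\to p_0(k)$.

(b) The hypothesis is (\ref{rootcond}) with $c=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:observe}]
Let $q_j\in\{0,1\}$ be the quality of firm $j$, which now replaces the belief in $w_j$ and $z_j$. Let $r_B$ and $r_G$ be the minima over the two firms $j$ of the solutions $r$ of, respectively,
\[
\E[(r-P_j+q_j\gb)^+]=s,\qquad\E[(r-P_j-(1-q_j)g(0))^+]=s.
\]
A firm $i$ of type $\theta$ that charges $P<r_\theta$ offers every consumer strictly more than both reservation values. Its demand is then $Q(x(P,q_i))+a_i$. The resulting profit strictly increases in $P$ up to $P^m$. For $G$ this follows from (\ref{mono}), and for $B$ from the fact that both $PQ(P)$ and $-c_BQ(P)$ increase. So type $\theta$ uses only prices of at least $b_\theta-m$, where $b_\theta:=\min\{r_\theta,P^m\}$.

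Substituting these bounds into the two equations and using $s>m$ gives
\begin{align*}
r_B<P^m&\;\Longrightarrow\;b_B-b_G+\gb\geq(s-m)/\mu_0,\\
r_G<P^m&\;\Longrightarrow\;b_G-b_B-g(0)\geq(s-m)/(1-\mu_0).
\end{align*}
If $r_G<P^m$, then the second line gives $b_B<P^m$, so both inequalities hold. Their sum is $\gb-g(0)\geq\frac{s-m}{\mu_0(1-\mu_0)}$, contrary to the hypothesis. Hence $b_G=P^m$. Either $b_B=P^m$ as well, or the first line gives $b_B\geq P^m-\gb$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson and Renault(1999)]{andersonrenault1999}
Anderson, S. P. and R. Renault (1999): ``Pricing, product diversity, and search costs: A Bertrand--Chamberlin--Diamond model,'' \emph{RAND Journal of Economics}, 30, 719--735.

\bibitem[Armstrong(2017)]{armstrong2017}
Armstrong, M. (2017): ``Ordered consumer search,'' \emph{Journal of the European Economic Association}, 15, 989--1024.

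\bibitem[Aumann(1976)]{aumann1976}
Aumann, R. J. (1976): ``An elementary proof that integration preserves uppersemicontinuity,'' \emph{Journal of Mathematical Economics}, 3, 15--18.

\bibitem[Banks and Sobel(1987)]{bankssobel1987}
Banks, J. S. and J. Sobel (1987): ``Equilibrium selection in signaling games,'' \emph{Econometrica}, 55, 647--661.

\bibitem[Cho and Kreps(1987)]{chokreps1987}
Cho, I.-K. and D. M. Kreps (1987): ``Signaling games and stable equilibria,'' \emph{Quarterly Journal of Economics}, 102, 179--221.

\bibitem[Choi et~al.(2018)]{choi2018}
Choi, M., A. Y. Dai and K. Kim (2018): ``Consumer search and price competition,'' \emph{Econometrica}, 86, 1257--1281.

\bibitem[Diamond(1971)]{diamond1971}
Diamond, P. A. (1971): ``A model of price adjustment,'' \emph{Journal of Economic Theory}, 3, 156--168.

\bibitem[Heinsalu(2018)]{heinsalu2018}
Heinsalu, S. (2018): ``Competitive pricing despite search costs if lower price signals quality,'' arXiv:1806.00898.

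\bibitem[Heinsalu(2019)]{heinsalu2019}
Heinsalu, S. (2019): ``Price competition with uncertain quality and cost,'' arXiv:1903.03987.

\bibitem[Heinsalu(2021)]{heinsalu2021}
Heinsalu, S. (2021): ``Competitive pricing despite search costs when lower price signals quality,'' \emph{Economic Theory}, 71, 317--339.

\bibitem[Janssen and Roy(2010)]{janssenroy2010}
Janssen, M. C. W. and S. Roy (2010): ``Signaling quality through prices in an oligopoly,'' \emph{Games and Economic Behavior}, 68, 192--207.

\bibitem[Kleinberg et~al.(2016)]{kleinberg2016}
Kleinberg, R., B. Waggoner and E. G. Weyl (2016): ``Descending price optimally coordinates search,'' arXiv:1603.07682.

\bibitem[Reinganum(1979)]{reinganum1979}
Reinganum, J. F. (1979): ``A simple model of equilibrium price dispersion,'' \emph{Journal of Political Economy}, 87, 851--858.

\bibitem[Rob(1985)]{rob1985}
Rob, R. (1985): ``Equilibrium price distributions,'' \emph{Review of Economic Studies}, 52, 487--504.

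\bibitem[Stahl(1989)]{stahl1989}
Stahl, D. O. (1989): ``Oligopolistic pricing with sequential consumer search,'' \emph{American Economic Review}, 79, 700--712.

\bibitem[Stahl(1996)]{stahl1996}
Stahl, D. O. (1996): ``Oligopolistic pricing with heterogeneous consumer search,'' \emph{International Journal of Industrial Organization}, 14, 243--268.

\bibitem[Weitzman(1979)]{weitzman1979}
Weitzman, M. L. (1979): ``Optimal search for the best alternative,'' \emph{Econometrica}, 47, 641--654.

\bibitem[Wolinsky(1986)]{wolinsky1986}
Wolinsky, A. (1986): ``True monopolistic competition as a result of imperfect information,'' \emph{Quarterly Journal of Economics}, 101, 493--511.

\end{thebibliography}
\end{document}
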